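\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\FB}{\textsc{Frugal-bribery}}
\newcommand{\FDB}{\textsc{Frugal-\$bribery}}
\newcommand{\CM}{\textsc{Coalitional-manipulation}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PP}{\ensuremath{\mathsf{P}}}
\newcommand{\defproblem}[3]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\underline{\textsc{#1}}\\ \textbf{Input:} #2\\ \textbf{Question:} #3
\end{minipage}}\end{center}}

\title{Frugal Bribery: How Many Voters Make It Hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frugal briber may change only the \emph{vulnerable} votes, those that rank her candidate above the current winner. Dey, Misra, and Narahari proved that the resulting \FB{} problem is \NP-complete for the Borda rule, using an unbounded number of voters. They left four cases of their classification open. We strengthen their theorem and settle all four cases. Our elections are unweighted, and ties are broken by a lexicographic order given in the input.

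For Borda, the problem is \NP-complete with five voters, two of them vulnerable, and is in \PP{} with at most four voters. For Copeland$^\alpha$, the same hardness holds for every rational $\alpha\in[0,1]$, and four voters are easy when $\alpha\le 1/2$. For maximin, with fixed numbers $n$ of voters and $k$ of vulnerable voters, the problem is \NP-complete if $2\le k\le n/3$ and is in \PP{} otherwise. For STV with an unbounded electorate, it is in \PP{} for $k=1$ and \NP-complete for every fixed $k\ge2$. Finally, the priced problem \FDB{} is in \PP{} for plurality with runoff.
\end{abstract}

\section{Introduction}

An election turns the rankings submitted by a group of voters into a single winner. An outside agent who dislikes that winner may try to persuade some voters to submit other rankings. Faliszewski et al.~\cite{FHH} formalized this as the bribery problem and began the study of its complexity.

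Dey, Misra, and Narahari~\cite{DMN} considered a briber who approaches only those voters who would gain from her success. If she supports $p$ and the current winner is $c$, these are the voters who prefer $p$ to $c$, and their votes are called vulnerable. In \FB{} she may rewrite all vulnerable votes for free. In \FDB{} the votes have prices and she has a budget.

For unweighted elections, the main hardness theorem of~\cite{DMN} is that \FB{} is \NP-complete for Borda. Four entries of their classification remained open: \FB{} for maximin, Copeland, and STV, and \FDB{} for plurality with runoff.

\subsection{Motivation}

\FB{} is the special case of \CM{} in which the coalition consists of exactly the voters who have a reason to join it. This is a real restriction, because everyone outside the coalition must rank $c$ above $p$. Hardness of manipulation therefore need not carry over. For example, STV is hard to manipulate for a single voter~\cite{BO}, but we shall see that it is easy with a single vulnerable vote.

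We also ask how large the electorate must be for hardness to appear. The Borda reduction of~\cite{DMN} encodes $\nu$ numbers with $8\nu+2$ voters, so it says nothing about a small committee that ranks many alternatives.

\subsection{Contributions}

Let $n$ be the number of voters and $k$ the number of vulnerable votes. All our results concern unweighted elections with a lexicographic tie-breaking order given in the input. Table~\ref{tab} summarizes them.

\begin{itemize}
\item For Borda, \FB{} is \NP-complete for $k=2$ and every fixed $n\ge5$ [Theorem~\ref{thm:borda}]. It is in \PP{} for $n\le4$ [Corollary~\ref{cor:four}]. Thus the theorem of~\cite{DMN} holds with five voters, which is optimal unless $\PP=\NP$.
\item For Copeland$^\alpha$ with any rational $\alpha\in[0,1]$, \FB{} is \NP-complete for $k=2$ and every fixed odd $n\ge5$ [Theorem~\ref{thm:copeland}]. For $\alpha\le1/2$ it is in \PP{} when $n\le4$ [Corollary~\ref{cor:four}].
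\item For maximin and fixed $k$ and $n$, \FB{} is \NP-complete if $2\le k\le n/3$ and is in \PP{} otherwise [Theorem~\ref{thm:maximin}]. Hardness therefore begins at six voters.
\item For STV, \FB{} is \NP-complete for every fixed $k\ge2$ when $n$ is unbounded [Theorem~\ref{thm:stv}]. It is in \PP{} if $k\le1$ or $n$ is fixed [Observations~\ref{obs:one} and~\ref{obs:stv}].
\item For plurality with runoff, \FDB{} is in \PP{} [Theorem~\ref{thm:runoff}].
\end{itemize}

\begin{table}[ht]\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}\hline
Rule & Status in~\cite{DMN} & \NP-complete & In \PP\\\hline\hline
Borda & hard, $n$ unbounded & $k=2$, fixed $n\ge5$ & $k\le1$, or $n\le4$\\\hline
Copeland$^\alpha$ & open & $k=2$, fixed odd $n\ge5$ & $k\le1$, or $n\le4$ and $\alpha\le\frac12$\\\hline
Maximin & open & fixed $k,n$ with $2\le k\le n/3$ & all other fixed $k,n$\\\hline
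STV & open & fixed $k\ge2$, $n$ unbounded & $k\le1$, or fixed $n$\\\hline\hline
Runoff & open & --- & always\\\hline
\end{tabular}
\caption{The first four rows concern \FB{} and the last concerns \FDB.}\label{tab}
\end{table}

\subsection{Related Work}

Betzler et al.~\cite{BNW} and Davies et al.~\cite{DKNW} proved that \CM{} is \NP-complete for Borda with two manipulators. The former need only three other voters. Our Borda reduction adapts their idea of spreading the relevant candidates among many dummies, so that the other voters also agree in ranking $c$ above $p$.

Faliszewski et al.~\cite{FHS08,FHS10} proved hardness of Copeland$^\alpha$ manipulation by two voters for rational $\alpha\ne1/2$. Xia et al.~\cite{XZ} proved hardness for maximin, and the connection between maximin manipulation and directed disjoint paths is theirs. These reductions use an unbounded number of voters and do not impose frugality. Our results give hardness of manipulation with five and six voters respectively [Corollary~\ref{cor:cm}].

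Our STV reduction uses the device of Bartholdi and Orlin~\cite{BO} in which one vote decides a series of close rounds. In the maximin reduction we realize a subdivided digraph with four votes, as in Dwork et al.~\cite{DKNS}. Bachmeier et al.~\cite{BB} develop this technique for winner determination with few voters, and Chen et al.~\cite{CFNT} study candidate control with few voters. Our maximin algorithm relies on a theorem of Chudnovsky, Scott, and Seymour~\cite{CSS}.

\paragraph{Organization} Section~\ref{sec:pre} gives the definitions, Section~\ref{sec:res} contains the proofs, and Section~\ref{sec:con} lists the cases we do not treat.

\section{Preliminaries}\label{sec:pre}

We write $[\nu]=\{1,\dots,\nu\}$. An election has $m\ge2$ candidates and $n$ votes, each a linear order of the candidates. A set appearing in a vote may be ordered arbitrarily unless we say otherwise, and unlisted candidates come last. We write $N(x,y)$ for the number of votes that rank $x$ above $y$. We say that $x$ \emph{beats} $y$ if $N(x,y)>N(y,x)$.

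\begin{itemize}
\item \textbf{Borda:} Each vote gives $x$ one point for every candidate ranked below $x$.
\item \textbf{Copeland$^\alpha$:} For a fixed rational $\alpha\in[0,1]$, candidate $x$ gets one point for every candidate it beats and $\alpha$ points for every pairwise tie. The default in~\cite{DMN} is $\alpha=0$.
\item \textbf{Maximin:} The score of $x$ is $\min_{y\ne x}N(x,y)$. Using margins instead gives the same rule.
\item \textbf{STV:} In each round, every vote counts for its highest remaining candidate, and a candidate with the fewest votes is dropped. The last remaining candidate wins.
\item \textbf{Plurality with runoff:} The two candidates with the most first places meet in a pairwise contest, whose winner is elected.
\end{itemize}

Under the first three rules, the highest score wins. Every tie is resolved in favor of the candidate who comes earlier in a given \emph{tie-breaking order}. In particular, STV drops the latest of the tied candidates. As in the reductions of~\cite{DMN}, this order is specified with the instance.

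\subsection{Problem Definition}

Given a distinguished candidate $p$, a vote is \emph{vulnerable} if it ranks $p$ above the current winner. The following problems are from~\cite{DMN}.

\defproblem{Frugal-bribery}{An election with a tie-breaking order, and a candidate $p$.}{Can the vulnerable votes be replaced so that $p$ wins?}

\defproblem{Frugal-\$bribery}{As above, with a price in $\mathbb N\cup\{\infty\}$ for each vulnerable vote and a budget in $\mathbb N$.}{Can some vulnerable votes, of total price within the budget, be replaced so that $p$ wins?}

Both problems are in \NP{} for all our rules, so our completeness proofs address only hardness. We call the $f=n-k$ non-vulnerable votes \emph{fixed}, and the $k$ votes that replace the vulnerable ones \emph{new}. We write $N_0(x,y)$ for the number of fixed votes that rank $x$ above $y$. In \CM, the fixed votes are arbitrary, and one asks whether $k$ added votes can make $p$ win.

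Under Borda, Copeland$^\alpha$, and maximin, moving $p$ to the top of a vote neither lowers the score of $p$ nor raises any other score. For these rules we may therefore assume that all new votes rank $p$ first.

\section{Results for Unweighted Elections}\label{sec:res}

Three simple observations account for most of the easy cases.

\begin{observation}\label{obs:one}
For Borda, Copeland$^\alpha$, maximin, and STV, \FB{} is in \PP{} when $k\le1$.
\end{observation}

\begin{proof}
For $k=0$ we just compute the winner, so let $k=1$. For the first three rules we use the greedy algorithm of Bartholdi et al.~\cite{BTT}. Ranking $p$ first determines its score. The score of any other candidate depends only on the set of candidates above it in the new vote, and does not increase when this set grows. Fill the positions from the top, always choosing a candidate who would then finish behind $p$. If this gets stuck, then in any vote with $p$ first, the highest of the unplaced candidates finishes ahead of $p$.

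Under STV, no fixed vote ranks $p$ first. Candidates without first places are dropped before any vote is transferred, so the new vote must rank $p$ first. The rest of that vote cannot affect whether $p$ wins, and one trial suffices.
\end{proof}

\begin{observation}\label{obs:half}
For Borda, and for Copeland$^\alpha$ with $\alpha\le1/2$, \FB{} is in \PP{} when $k\ge f$.
\end{observation}

\begin{proof}
Let $f$ of the new votes be the reverses of the fixed votes. If $k>f$, let the other new votes rank $p$ first. Then $p$ has the strictly highest score.

If $k=f$, all candidates now have the same score $s$, equal to $k(m-1)$ for Borda and $\alpha(m-1)$ for Copeland$^\alpha$. If $p$ is not last in some fixed vote, moving $p$ to the top of every new vote gives it the strictly highest score. Otherwise, whatever the new votes are, $p$ scores at most $s$ and the average score is at least $s$. For Copeland$^\alpha$ the latter holds because every pair contributes at least $2\alpha$ points. So $p$ can win only when all scores are equal. It can therefore win exactly when it is first in the tie-breaking order.
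\end{proof}

If $n\le4$, then $k\le1$ or $k\ge f$. This gives the following.

\begin{corollary}\label{cor:four}
For Borda, and for Copeland$^\alpha$ with $\alpha\le1/2$, \FB{} is in \PP{} when $n\le4$.
\end{corollary}

\begin{observation}\label{obs:stv}
For STV and every fixed $n$, \FB{} is in \PP.
\end{observation}

\begin{proof}
Try all $m^k$ choices of top candidates for the new votes. Once the candidates without first places are dropped, at most $n$ remain. Only their relative order in the new votes matters, which leaves at most $(n!)^k$ possibilities.
\end{proof}

\subsection{The Borda Rule}

As in~\cite{BNW,DKNW,DMN}, we start from the following \NP-complete problem~\cite{YHL}.

\defproblem{Permutation sum}{Integers $X_1,\dots,X_\nu\in[2\nu]$ whose sum is $\nu(\nu+1)$.}{Are there permutations $\pi,\sigma$ of $[\nu]$ with $\pi(i)+\sigma(i)=X_i$ for all $i$?}

\begin{theorem}\label{thm:borda}
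For Borda and every fixed $n\ge5$, \FB{} is \NP-complete on elections with $n$ votes, exactly two of which are vulnerable.
\end{theorem}

\begin{proof}
Let $f=n-2\ge3$. We may assume $\nu\ge f$, since smaller instances can be solved directly. Put
\[ W=\nu(\nu+1),\qquad K=(f-1)W,\qquad h=K+2\nu+3,\qquad X_0=0. \]
The candidates are $p$, $c=x_0$, $x_1,\dots,x_\nu$, and dummies $d_0,\dots,d_{2h}$. Let $M=m-1=\nu+2h+2$. The \emph{depth} of a candidate in a vote is the number of candidates above it, so the winner has the least total depth. Candidate $p$ is first in the tie-breaking order.

We define $f$ votes by prescribing the following depths.
\[
\begin{array}{c|cccc|c}
 & \text{vote }1 & \text{vote }2 & \text{vote }3 & \text{votes }4,\dots,f & \text{total}\\\hline
x_i\ (0\le i\le\nu) & (f-1)\nu i+X_i & \nu(\nu+1-i) & \nu(\nu+1-i) & \nu(\nu+1-i) & K+X_i\\
p & M & M & 2W-f+3 & W+1 & K+2M
\end{array}
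\]
In vote 1 the depths of the $x_i$ strictly increase and are at most $K<M$, because $1\le X_i\le(f-1)\nu$ for $i\ge1$. In each other vote they are distinct and at most $W$, while the depth of $p$ lies between $W+1$ and $M$. So the prescription is consistent, and $c$ is above $p$ in all $f$ votes.

The dummies fill the remaining positions. In votes 1, 2, and 3, the numbers of dummies above $d_j$ are
\[ (j,\ j+h,\ 2h-2j)\ \text{ if } j\le h,\qquad (j,\ j-h-1,\ 4h+1-2j)\ \text{ if } j>h. \]
Each coordinate is a permutation of $\{0,\dots,2h\}$, and each triple sums to $3h$. Every dummy thus has total depth at least $3h$.

Finally, add two votes $p\succ c\succ\cdots$. Candidate $c$ has total depth $K+2$ and everyone else has more. Hence $c$ wins, and exactly these two votes are vulnerable.

Suppose $\pi$ and $\sigma$ exist. Both new votes start with $p$, continue with the dummies, and end with $c$. They order the dummies oppositely, and they give $x_i$ the depths $M-\pi(i)$ and $M-\sigma(i)$ for $i\ge1$. Then $p,x_0,\dots,x_\nu$ all have total depth $K+2M=5h+1$. Every dummy has total depth at least $3h+(2h+2)$. So $p$ wins.

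Conversely, suppose two new votes with $p$ first make $p$ win. Every candidate then has total depth at least $K+2M$. So $c$ is last in both votes. For $i\ge1$, the Borda points $\pi(i),\sigma(i)$ of $x_i$ in the two votes satisfy $\pi(i)+\sigma(i)\le X_i$. Each of $\pi,\sigma$ takes $\nu$ distinct positive values, and therefore
\[ \nu(\nu+1)\le\sum_{i=1}^\nu\bigl(\pi(i)+\sigma(i)\bigr)\le\sum_{i=1}^\nu X_i=\nu(\nu+1). \]
Equality forces $\pi$ and $\sigma$ to be permutations of $[\nu]$ with $\pi(i)+\sigma(i)=X_i$ for all $i$.
\end{proof}

\subsection{The Copeland Rule}

\defproblem{Distinct bin packing}{Integers $B\ge\ell_1>\dots>\ell_\nu\ge1$ and $t\ge1$, in unary.}{Can the sizes $\ell_i$ be split into at most $t$ groups, each of sum at most $B$?}

This problem is \NP-complete. Indeed, ordinary bin packing, with sizes $a_i\le B_0$ and capacity $B_0$, is strongly \NP-complete~\cite{GJ}. Replacing $a_i$ by $(\nu^2+1)a_i+i$ and $B_0$ by $(\nu^2+1)B_0+\nu^2$ makes the sizes distinct without changing which groups fit.

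The idea of our reduction is as follows. An item candidate $x_i$ has $\ell_i$ points too many. It can shed one by being ranked below a member of a $B$-element set $R$ in both new votes, and each member of $R$ can absorb $t$ points. Because there are only two new votes, the subsets of $R$ used by the items intersect as intervals do. This lets us sort the items into $t$ bins.

\begin{theorem}\label{thm:copeland}
For every rational $\alpha\in[0,1]$ and every fixed odd $n\ge5$, \FB{} for Copeland$^\alpha$ is \NP-complete on elections with $n$ votes, exactly two of which are vulnerable.
\end{theorem}

\begin{proof}
Since $n$ is odd, there are no pairwise ties and $\alpha$ plays no role. We first take $n=5$.

\emph{Construction.} Let $X=\{x_1,\dots,x_\nu\}$ and $R=\{r_1,\dots,r_B\}$. Each $z\in X\cup R$ has its own set $F_z$ of dummies, where
\[ |F_{x_i}|=\ell_i-\ell_{i+1}-1\ \ (i<\nu),\qquad |F_{x_\nu}|=\ell_\nu+t,\qquad |F_{r_j}|=j. \]
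Let $F$ be the union of these sets, and write $\langle z\rangle$ for $z\succ F_z$. Let $E$ be the union of three further sets $E_1,E_2,E_3$, each of size $e=|F|+\nu+B$. The candidate set is $X\cup R\cup F\cup E\cup\{p\}$, and $p$ is first in the tie-breaking order. Put $T=|E|+1+B+t$, and take the votes
\begin{align*}
v_1&:\ \langle x_1\rangle\succ\dots\succ\langle x_\nu\rangle\succ\langle r_1\rangle\succ\dots\succ\langle r_B\rangle\succ E_1\succ E_2\succ E_3\succ p,\\
v_2&:\ \langle r_B\rangle\succ\dots\succ\langle r_1\rangle\succ\langle x_1\rangle\succ\dots\succ\langle x_\nu\rangle\succ E_2\succ E_3\succ E_1\succ p,\\
v_3&:\ x_1\succ\dots\succ x_\nu\succ r_1\succ\dots\succ r_B\succ E_3\succ E_1\succ E_2\succ F.
\end{align*}
Insert $p$ into $v_3$ so that exactly $T$ candidates are below it. Since $|F|\ge1+t+B$, this puts $p$ below all of $X\cup R$. The last two votes are copies of $v_3$ with $p$ moved to the top. Candidate $x_1$ beats everyone and wins, so exactly the last two votes are vulnerable.

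Say that $z$ \emph{dominates} $y$ if $z$ is above $y$ in all of $v_1,v_2,v_3$. In that case $z$ beats $y$ whatever the new votes are. Reading off the votes gives three facts.
\begin{enumerate}
\item[(i)] Candidate $x_i$ dominates exactly $p$, the set $E$, the $x_j$ with $j>i$, and the sets $F_{x_j}$ with $j\ge i$. These are $1+|E|+\ell_i+t=T+\ell_i-B$ candidates.
\item[(ii)] Candidate $r_j$ dominates exactly $p$, the set $E$, and the set $F_{r_j}$. These are $T-t-(B-j)$ candidates.
\item[(iii)] If both new votes rank $p$ first, then $p$ beats exactly the $T$ candidates below it in $v_3$.
\end{enumerate}

Given the new votes, write $y\rhd z$ if both rank $y$ above $z$. This is a strict partial order. Let $S_i=\{r\in R: r\rhd x_i\}$. Exactly two fixed votes rank $x_i$ above any given $r\in R$, so $r$ beats $x_i$ if and only if $r\in S_i$.

\emph{From a packing to a bribery.} Given a packing, assign to item $i$ an interval $I_i\subseteq[B]$ of $\ell_i$ integers, with disjoint intervals for items in the same bin. Each $j\in[B]$ lies in at most $t$ intervals.

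Both new votes begin with $p\succ E\succ F$, and they order $E$ oppositely. The first continues with $r_1,\dots,r_B$, with each $x_i$ inserted in the gap after $r_{\max I_i}$. The second continues with $r_B,\dots,r_1$, with each $x_i$ inserted in the gap after $r_{\min I_i}$. Thus $S_i=\{r_j:j\in I_i\}$.

A member of $X\cup R$ now beats a member of $F$ only if it dominates it. By (i), $x_i$ scores $(T+\ell_i-B)+(B-\ell_i)=T$. Within $R$, candidate $r_j$ beats exactly $r_{j+1},\dots,r_B$. It also beats at most $t$ members of $X$, so by (ii) it scores at most $T$.

A member of $E$ loses to all of $X\cup R$ and to all of one of the sets $E_1,E_2,E_3$. It scores at most $2e+|F|<T$. A member of $F$ loses to all of $E$ and scores at most $e<T$. By (iii), $p$ wins.

\emph{From a bribery to a packing.} Suppose two new votes with $p$ first make $p$ win. By (iii), every score is at most $T$. By (i), $x_i$ scores at least $T+\ell_i-|S_i|$. Hence $|S_i|\ge\ell_i$.

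Let $R^*$ be the set of $r\in R$ for which no $r'\in R$ satisfies $r'\rhd r$. If $r_j\in R^*$ and $j'>j$, then $r_j$ is above $r_{j'}$ in $v_1$, in $v_3$, and in at least one new vote. By (ii), $r_j$ therefore beats at least $T-t$ candidates outside $X$. It follows that each member of $R^*$ lies in at most $t$ of the sets $S_i$.

The two new votes order $R^*$ oppositely. The set $S_i\cap R^*$ is the intersection of an initial segment of one order with an initial segment of the other, so it is an interval of $R^*$. Intervals that cover each point at most $t$ times can be colored with $t$ colors so that intervals of the same color are disjoint: color them greedily in order of their left endpoints. Fix such a coloring.

Suppose $r\in S_i\cap S_{i'}$ with $i\ne i'$. Some $r^*\in R^*$ satisfies $r^*=r$ or $r^*\rhd r$. By transitivity $r^*\in S_i\cap S_{i'}$, so $i$ and $i'$ have different colors. The sets $S_i$ of one color are thus disjoint subsets of $R$, and the corresponding sizes satisfy $\sum\ell_i\le\sum|S_i|\le B$. The color classes form a packing.

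\emph{More voters.} Let $\tau$ be an order of the candidates other than $x_1$ and $p$, and let $\overleftarrow{\tau}$ be its reverse. Add $(n-5)/2$ copies of each of the votes $x_1\succ p\succ\tau$ and $\overleftarrow{\tau}\succ x_1\succ p$. They increase the margin of $x_1$ over $p$, a contest that $x_1$ always wins, and change no other margin. None of them is vulnerable.
\end{proof}

\subsection{The Maximin Rule}

Let $k\ge1$, and let $c\ne p$ be the current winner. Frugality gives $N_0(p,c)=0$. So when all new votes rank $p$ first, the maximin score of $p$ is exactly $k$.

For $x\ne p$, let $\varepsilon_x=1$ if $x$ precedes $p$ in the tie-breaking order, and $\varepsilon_x=0$ otherwise. For $y\ne x$, put
\[ w(y,x)=k-\varepsilon_x-N_0(x,y). \]
Let $H$ be the digraph on the candidates with an arc $y\to x$ of weight $w(y,x)$ whenever $x\ne p$ and $w(y,x)\ge0$. A \emph{source component} is a strongly connected component that no arc enters, such as $\{p\}$. Cycles are directed and simple, and may have length two. A cycle is \emph{heavy} if its total weight is at least $k$.

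\begin{lemma}\label{lem:cycle}
Candidate $p$ can be made to win if and only if every source component of $H$ other than $\{p\}$ contains a heavy cycle.
\end{lemma}

\begin{proof}
Say that a vote \emph{violates} the arc $y\to x$ if it ranks $x$ above $y$. With $p$ first in the new votes, $p$ wins exactly when every $x\ne p$ has some $y$ with $N(x,y)\le k-\varepsilon_x$. Equivalently, every $x\ne p$ has an entering arc $y\to x$ that at most $w(y,x)$ new votes violate.

Suppose $p$ wins, and choose such an arc for each $x\ne p$. In a source component other than $\{p\}$, following the chosen arcs backwards stays inside the component and leads to a cycle. Each of the $k$ new votes violates some arc of this cycle, so the cycle is heavy.

Conversely, choose a heavy cycle in each such component. Every candidate is reachable from $p$ or from a chosen cycle. So the remaining candidates have an order $\tau$ in which each has an in-neighbor that is $p$, lies on a chosen cycle, or comes earlier in $\tau$.

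On each chosen cycle, assign an arc to each of the $k$ new votes, using no arc more often than its weight. Each new vote starts with $p$. It then lists each chosen cycle along the path obtained by deleting the arc assigned to that vote, and ends with $\tau$. On each cycle the vote violates only its assigned arc. Every candidate in $\tau$ has an entering arc that no new vote violates. Hence $p$ wins.
\end{proof}

We use two published results. A digraph is \emph{semicomplete} if every two vertices are joined by an arc in at least one direction.
\begin{itemize}
\item For fixed $j$, given a semicomplete digraph and vertices $s_1,t_1,\dots,s_j,t_j$, one can decide in polynomial time whether there are pairwise vertex-disjoint paths from $s_i$ to $t_i$ for $i\in[j]$~\cite[Statement 1.1]{CSS}.
\item It is \NP-complete to decide whether a digraph has a cycle through two given distinct vertices~\cite{FHW}.
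\end{itemize}

\begin{theorem}\label{thm:maximin}
Fix $k$ and $n$. For maximin, \FB{} on elections with $n$ votes, exactly $k$ of which are vulnerable, is \NP-complete if $2\le k\le n/3$ and is in \PP{} otherwise.
\end{theorem}

\begin{proof}
\emph{The easy cases.} By Observation~\ref{obs:one}, we may assume $k\ge2$ and $f\le2k-1$. For distinct $x,y\ne p$, one of $N_0(x,y)$ and $N_0(y,x)$ is at most $k-1$. Hence $H-p$ is semicomplete.

Weights are nonnegative integers, so a heavy cycle has a set of at most $k$ arcs of total weight at least $k$. In each source component other than $\{p\}$, try every sequence $y_1\to x_1,\dots,y_j\to x_j$ of $j\le k$ distinct arcs of total weight at least $k$. A cycle traverses these arcs in this cyclic order exactly when there are vertex-disjoint paths from $x_i$ to $y_{i+1}$, with indices modulo $j$. Discard the sequence if two different paths would share an endpoint. If $x_i=y_{i+1}$, that path is a single vertex, which we delete. Test for the other paths by~\cite{CSS}. Lemma~\ref{lem:cycle} then gives the answer in polynomial time.

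\emph{The hard cases.} Let $k\ge2$ and $q=f-2k\ge0$. Take a loopless digraph $G=(V,A)$ with distinct vertices $s$ and $t$. A cycle through both lies in one strongly connected component, so we may assume that $G$ is strongly connected. Let $G'$ be obtained by replacing each arc $a=(u,v)$ with a path
\[ u\to a_0\to a_1\to\dots\to a_q\to v. \]
We first build $f$ votes on the vertices of $G'$.

Write $V=\{v_1,\dots,v_\nu\}$. Let $O_i$ and $I_i$ be lists of the arcs leaving and entering $v_i$, and let a left arrow denote reversal. Take the following orders of $V\cup A$:
\begin{align*}
&v_1\succ O_1\succ\dots\succ v_\nu\succ O_\nu, && v_\nu\succ\overleftarrow{O_\nu}\succ\dots\succ v_1\succ\overleftarrow{O_1},\\
&I_1\succ v_1\succ\dots\succ I_\nu\succ v_\nu, && \overleftarrow{I_\nu}\succ v_\nu\succ\dots\succ\overleftarrow{I_1}\succ v_1.
\end{align*}
Add $k-2$ pairs of mutually reverse orders. Among these $2k$ orders, an arc is above its tail in exactly $k-1$ and below its head in exactly $k-1$. Every other pair is split evenly.

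In each order, replace every arc $a$ by a block consisting of $a_0,\dots,a_q$. List the block by increasing index in $k+2$ of the orders and by decreasing index in the other $k-2$. Then, with $A_i=\{a_i:a\in A\}$, add for each $j\in[q]$ the vote
\[ A_j\succ\dots\succ A_q\succ V\succ A_0\succ\dots\succ A_{j-1}. \]
For an arc $a=(u,v)$, the resulting $f$ votes give
\[ N_0(a_i,u)=k-1+i,\qquad N_0(v,a_i)=k-1+q-i,\qquad N_0(a_{i'},a_i)=k-2+i'-i\quad(i<i'). \]
For every other ordered pair, the first $2k$ votes already contribute at least $k$. Thus $N_0(x,y)=k-1$ if $y\to x$ is an arc of $G'$, and $N_0(x,y)\ge k$ otherwise.

Now add three candidates $s',t',p$. Put $s'$ immediately below $s$ in all $f$ votes. Put $t'$ immediately above $t$ in $k-2$ of them and immediately below $t$ in the rest. Put $p$ last in all $f$ votes and last in the tie-breaking order.

Complete the election with $k$ identical votes that rank $p$ first. Their second candidate has maximin score at least $k$, while $p$ has score $k$ and loses ties. So $p$ does not win, and exactly these $k$ votes are vulnerable.

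In $H$, candidate $p$ is isolated and the arcs of $G'$ have weight zero. The vertices $s'$ and $t'$ have copies of the arcs of $G'$ at $s$ and $t$ respectively, also of weight zero. The only other arcs are $s\to s'$, of weight $k-1$, and $t\to t'$, of weight $1$. In particular, $H-p$ is strongly connected and is a source component.

Since $k\ge2$, a cycle is heavy exactly when it uses both $s\to s'$ and $t\to t'$. Contracting these two arcs turns it into a cycle of $G'$ through $s$ and $t$, and every such cycle of $G'$ arises in this way. By Lemma~\ref{lem:cycle}, $p$ can be made to win exactly when $G$ has a cycle through $s$ and $t$.
\end{proof}

Treating the vulnerable voters as manipulators preserves both the answer and the number of voters. Theorems~\ref{thm:copeland} and~\ref{thm:maximin} therefore imply the following.

\begin{corollary}\label{cor:cm}
With the tie-breaking order in the input, \CM{} is \NP-complete for Copeland$^\alpha$ with two manipulators and three other voters, for every rational $\alpha\in[0,1]$. It is \NP-complete for maximin with $k$ manipulators and $2k$ other voters, for every fixed $k\ge2$.
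\end{corollary}

\subsection{The STV Rule}

Under STV, no fixed vote can count for $p$ until the current winner has been dropped. In our construction the briber must commit $k-1$ votes to $p$ to get past that point. Her last vote then selects a vertex cover. The following problem is \NP-complete~\cite{GJ}.

\defproblem{Vertex cover}{A graph with vertex set $[\nu]$ and nonempty edge set $\mathcal E$, and an integer $h\in[\nu]$.}{Does some set of at most $h$ vertices meet every edge?}

\begin{theorem}\label{thm:stv}
For STV and every fixed $k\ge2$, \FB{} is \NP-complete on elections with exactly $k$ vulnerable votes and an unbounded total number of votes.
\end{theorem}

\begin{proof}
By adding isolated vertices and repeating edges, assume $\nu\ge k$ and $|\mathcal E|\ge4\nu+3$. Put
\[ J=20\nu|\mathcal E|-2,\qquad P=(k-1)(J+2),\qquad L_i=P-2h-4-2(\nu-i)\quad(i\in[\nu]). \]
Since $P\ge20\nu|\mathcal E|$ and $L_1\ge P-5\nu$, we have
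\[ L_1\ge(2h+4)|\mathcal E|+2>k,\qquad 2L_1>P+2h+6,\qquad P>4h+5. \]

\emph{Construction.} Besides $p$, there are \emph{small} candidates $o,c,g_1,\dots,g_J$ and \emph{large} candidates $d$, $z$, $a_i$ and $b_i$ for $i\in[\nu]$, and $e$ for $e\in\mathcal E$. The tie-breaking order ends with $c$ followed by $o$, and puts each $b_i$ before $a_i$. We take the following votes.
\[
\begin{array}{l|l|l}
\text{number of copies} & \text{vote} & \text{for}\\\hline
k-1 & c\succ p & \\
k-1 & g_j\succ c\succ p & j\in[J]\\
L_i & a_i\succ c\succ b_i\succ z & i\in[\nu]\\
2h+4 & b_i\succ c\succ e\succ p & e\in\mathcal E,\ i\in e\\
2 & b_i\succ c\succ d\succ p & i\in[\nu]\\
L_i-2-(2h+4)\deg(i) & b_i\succ c\succ z & i\in[\nu]\\
P-2h-2 & e\succ c\succ d\succ p & e\in\mathcal E\\
P-2h & d\succ c\succ p & \\
2P & z\succ c &
\end{array}
\]
All of them rank $c$ above $p$. Add one vote $o\succ p\succ c$ and $k-1$ votes $z\succ p\succ c$.

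In this election $p$ is dropped first, then $o$, and then all the $g_j$. At that point $c$ has $P-k+2>L_1$ votes. As long as $c$ remains, every transferred vote goes to $c$. Next $a_1$ is dropped, which lifts $c$ above $P$. Every other candidate except $z$ has at most $P$ votes, so they are all dropped. Now $c$ has at least $|\mathcal E|P/2$ votes, more than the $2P+k-1$ votes of $z$. So $c$ wins, and exactly the last $k$ votes are vulnerable.

\emph{The selection rounds.} Call a state of a bribed election \emph{ready} if the remaining candidates are exactly $p$ and the large ones, and at least $k-1$ new votes count for $p$. Fix $k-1$ such votes and call the other new vote \emph{free}. The \emph{base score} of a candidate is its number of votes, excluding the free vote. In a ready state, $p$ has base score $P$, and each large candidate has the fixed votes that it heads.

We claim that from a ready state the election proceeds through stages $i=1,\dots,\nu$. In stage $i$, either only $a_i$ is dropped, or $b_i$ and then $a_i$ are dropped.

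Inductively, at the start of stage $i$, both $a_i$ and $b_i$ have base score $L_i$ and everyone else has at least $L_i+2$. So one of the two is dropped, wherever the free vote is. If it is $a_i$, the base score of $b_i$ becomes $2L_i>P$. If it is $b_i$, its fixed votes go to the edges at $i$, to $d$, and to $z$. Then $a_i$, with at most $L_i+1$ votes, is dropped, and its fixed votes go to $z$. In neither case does the base score of a later $a_j$ or $b_j$ change. This proves the claim.

Let $I$ be the set of $i$ for which $b_i$ is dropped in stage $i$. After stage $\nu$ the base scores are
\begin{equation}\label{eq:base}
\begin{array}{c|c|c|c|c}
p & d & \text{edge missing } I & \text{edge meeting } I & z\text{ and } b_i\ (i\notin I)\\\hline
P & P-2h+2|I| & P-2h-2 & P+2\ \text{ or }\ P+2h+6 & >P+2h+6.
\end{array}
\end{equation}

\emph{From a cover to a bribery.} Let $C$ be a vertex cover with $|C|\le h$; it is nonempty. Let $k-1$ new votes rank $p$ first. Let the last one list the $a_i$ with $i\in C$ by increasing index, followed by $p$.

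First $o$ is dropped. Next $c$, $p$, and the $g_j$ tie at $k-1$ votes, and $c$ is dropped. Its votes go to $p$, after which all the $g_j$ are dropped. The state is now ready. In a stage $i\in C$, the free vote counts for $a_i$, so $b_i$ is dropped. In any other stage, $a_i$ and $b_i$ tie and $a_i$ is dropped. Thus $I=C$, and the free vote ends at $p$.

By~\eqref{eq:base}, $d$ has at most $P$ votes and everyone else has more. So $d$ is dropped, and $p$ rises to at least $2P-2h+1>P+2h+6$. The edges are dropped next, and all their votes go to $p$. Now $p$ has at least $(|\mathcal E|+2)P/2>(2\nu+2)P$ votes. The other candidates hold only fixed votes headed by $z$, some $a_i$, or some $b_i$, and there are at most $(2\nu+2)P$ of these. So $p$ holds a strict majority and wins.

\emph{From a bribery to a cover.} Suppose some new votes make $p$ win. While $c$ remains, $p$ has at most $k$ votes and every large candidate has more. Hence $c$ is dropped before any large candidate. When $c$ is dropped it has at least $k-1$ votes, so $p$ has at least $k-1$ as well. These are new votes, and they stay with $p$ from then on. Afterwards every remaining small candidate has at most $k$ votes, so they are all dropped before any large candidate. The election thus reaches a ready state, and~\eqref{eq:base} applies.

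Suppose some edge misses $I$. Each such edge has at most $P-2h-1$ votes, while all other candidates have at least $P-2h$. So these edges are dropped first. Their fixed votes go to $d$, whose base score becomes at least $2P-4h-2\ge P+2$. If instead $I$ is a cover with $|I|>h$, the base score of $d$ is already at least $P+2$.

In both cases we reach a round in which $p$ has at most $P+1$ votes and everyone else has at least $P+2$. Then $p$ is dropped, a contradiction. Hence $I$ is a vertex cover of size at most $h$.
\end{proof}

\subsection{Plurality with Runoff}

The last open case is solved by dynamic programming. The proof allows arbitrary prices, so it applies to ordinary priced bribery too.

\begin{theorem}\label{thm:runoff}
For plurality with runoff, \FDB{} is in \PP.
\end{theorem}

\begin{proof}
Give each non-vulnerable vote the price $\infty$. Consider a successful bribery, and let $q$ be the opponent of $p$ in the runoff. If a bought vote is rewritten to start with neither $p$ nor $q$, move $p$ to its top. The finalists stay the same and $p$ still wins. So we may assume that every bought vote is rewritten to start with $p$ or $q$. The rest of such a vote affects neither round.

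Enumerate $q$ together with four integers between $0$ and $n$. These are the numbers $i$ and $j$ of bought votes that will start with $p$ and $q$, and the numbers $u_p$ and $u_q$ of bought votes that originally started with $p$ and $q$. Let $s(x)$ be the original number of first places of $x$. The first-round scores of $p$ and $q$ will be $s(p)-u_p+i$ and $s(q)-u_q+j$.

For $x\notin\{p,q\}$, call $u$ \emph{admissible} if a score of $s(x)-u$ puts $x$ behind both $p$ and $q$, taking ties into account. For $p$ and $q$, only $u_p$ and $u_q$ respectively are admissible.

Let $\gamma_x(u,y)$ be the least cost of buying $u$ votes headed by $x$, exactly $y$ of which rank $p$ above $q$. It is attained by taking the cheapest votes of each of the two kinds. Set it to $\infty$ if there are too few votes or $u$ is not admissible. List the candidates as $x_1,\dots,x_m$. Let $D_0(0,0)=0$, let $D_0$ be infinite elsewhere, and for $0\le Y\le U\le n$ compute
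\[ D_r(U,Y)=\min_{0\le u\le U,\ 0\le y\le Y}\bigl\{D_{r-1}(U-u,Y-y)+\gamma_{x_r}(u,y)\bigr\}, \]
where entries outside the stated range are infinite.

Then $D_m(i+j,Y)$ is the least cost of a bribery that agrees with the enumerated values, sends $p$ and $q$ to the runoff, and buys exactly $Y$ votes that preferred $p$ to $q$. After such a bribery, $N(p,q)-Y+i$ voters prefer $p$ to $q$, where $N$ refers to the original election. This number decides the runoff. We accept if, for some enumerated values and some $Y$, candidate $p$ wins the runoff and the cost is within the budget. There are $O(mn^4)$ choices to enumerate, and each table takes polynomial time.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

We have settled the four cases left open by Dey, Misra, and Narahari, and shown that their Borda theorem holds with five voters. In our model, unless $\PP=\NP$, the smallest hard electorate for \FB{} has five voters for Borda and for Copeland$^\alpha$ with $\alpha\le1/2$, and six voters for maximin. For STV, no electorate of fixed size is hard. For all four rules, one vulnerable vote is easy and two are hard.

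Our classification by fixed pairs $(k,n)$ is complete for maximin and STV, but not for the other two rules. For Borda and Copeland$^\alpha$ we have not treated $3\le k<n/2$. For Copeland$^\alpha$ we have also not treated $k=2$ with even $n\ge6$, or $k=n/2\ge2$ with $\alpha>1/2$. The case $k=2$, $n=4$ would decide whether five voters are optimal for every $\alpha$.

\begin{thebibliography}{99}\small
\bibitem{BB} G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, and H.~G. Seedig. $k$-Majority digraphs and the hardness of voting with a constant number of voters. \emph{J. Comput. Syst. Sci.} 105, 2019. arXiv:1704.06304.
\bibitem{BO} J.~Bartholdi and J.~Orlin. Single transferable vote resists strategic voting. \emph{Soc. Choice Welf.} 8, 1991.
\bibitem{BTT} J.~Bartholdi, C.~Tovey, and M.~Trick. The computational difficulty of manipulating an election. \emph{Soc. Choice Welf.} 6, 1989.
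\bibitem{BNW} N.~Betzler, R.~Niedermeier, and G.~Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. \emph{IJCAI}, 2011.
\bibitem{CFNT} J.~Chen, P.~Faliszewski, R.~Niedermeier, and N.~Talmon. Elections with few voters: Candidate control can be easy. \emph{J. Artif. Intell. Res.} 60, 2017. arXiv:1411.7812.
\bibitem{CSS} M.~Chudnovsky, A.~Scott, and P.~Seymour. Disjoint paths in tournaments. \emph{Adv. Math.} 270, 2015. arXiv:1411.6226.
\bibitem{DKNW} J.~Davies, G.~Katsirelos, N.~Narodytska, and T.~Walsh. Complexity of and algorithms for Borda manipulation. \emph{AAAI}, 2011.
\bibitem{DMN} P.~Dey, N.~Misra, and Y.~Narahari. Frugal bribery in voting. \emph{Theor. Comput. Sci.} 676, 2017. arXiv:1504.08248.
\bibitem{DKNS} C.~Dwork, R.~Kumar, M.~Naor, and D.~Sivakumar. Rank aggregation methods for the web. \emph{WWW}, 2001.
\bibitem{FHH} P.~Faliszewski, E.~Hemaspaandra, and L.~Hemaspaandra. How hard is bribery in elections? \emph{J. Artif. Intell. Res.} 35, 2009.
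\bibitem{FHS08} P.~Faliszewski, E.~Hemaspaandra, and H.~Schnoor. Copeland voting: Ties matter. \emph{AAMAS}, 2008.
\bibitem{FHS10} P.~Faliszewski, E.~Hemaspaandra, and H.~Schnoor. Manipulation of Copeland elections. \emph{AAMAS}, 2010.
\bibitem{FHW} S.~Fortune, J.~Hopcroft, and J.~Wyllie. The directed subgraph homeomorphism problem. \emph{Theor. Comput. Sci.} 10, 1980.
\bibitem{GJ} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{XZ} L.~Xia, M.~Zuckerman, A.~Procaccia, V.~Conitzer, and J.~Rosenschein. Complexity of unweighted coalitional manipulation under some common voting rules. \emph{IJCAI}, 2009.
\bibitem{YHL} W.~Yu, H.~Hoogeveen, and J.~K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. \emph{J. Sched.} 7, 2004.
\end{thebibliography}

\end{document}
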